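# Functional Sliced Inverse Regression with Indices of Unequal Smoothness: Where the Connection to Functional Linear Regression Ends

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Lian (2020) relate functional sliced inverse regression (FSIR) to functional linear regression (FLR) when the whole dimension reduction space lies in a reproducing kernel Hilbert space. We ask what happens when only a part of it does, or more generally when some directions have smoothness $p$ and the others have smoothness $q<p$. There are two answers. A single estimated space, no larger in dimension than the true one, approximates each index at the FLR rate for the smoothness of that index. Determining which directions are the smooth ones is harder. We show that the minimax rate for the smooth part of the space is $n^{-\kappa}$, where
$$\kappa=\min\Big\{\frac{2p}{2p+1},\ \frac{p-q}{p},\ \frac{4(p-q)}{2p+2q+1}\Big\}.$$
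Only the first exponent belongs to FLR, and the smooth part can be polynomially harder to estimate than the entire space. The rate is attained without knowledge of $q$, the link or the covariance operator, and without any alignment of the two kernels.

*Key words and phrases:* Adaptive estimation; Functional data; Minimax rate; Sample splitting; Sliced inverse regression.

## 1. Introduction: smooth and rough indices in one dimension reduction space

Sufficient dimension reduction replaces a predictor by a few linear functionals that carry all its information about a response (Li, 1991). For a centered process $X\in L_2[0,1]$, the model is
$$Y\perp X\mid(\langle\beta_1,X\rangle,\ldots,\langle\beta_M,X\rangle),$$
and the target is the span $\mathcal S$ of the indices $\beta_1,\ldots,\beta_M$. Ferré and Yao (2003) introduced FSIR to estimate this space.

Rates for FSIR have been obtained by imposing one smoothness condition on all of $\mathcal S$. Lian (2015) and Chen et al. (2023) state the condition in the eigenbasis of the covariance operator, and the latter prove minimax optimality for general responses. Wang and Lian (2020), following Cai and Yuan (2012), place $\mathcal S$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ and use one penalty for all directions. Balasubramanian, Müller and Sriperumbudur (2022) treat a single index in a RKHS. The common message is that dimension reduction behaves like FLR.

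A linear model has one slope, whereas a space of indices can have several degrees of smoothness. The first simulation of Wang and Lian (2020) illustrates this: one index is a trigonometric polynomial of degree three, and the other has slowly decaying coefficients. In such a plane, every direction but one inherits the roughness of the rough index. The exceptional line is determined by $\mathcal S$ and the kernel. Unlike the FSIR eigenfunctions, it does not depend on the link or the slices, which makes it a natural direction to report and interpret.

We therefore ask how well $\mathcal S\cap\mathcal H_K$ can be estimated when it is a proper subspace of $\mathcal S$. Our main result gives the minimax rate, for this space and for the analogous spaces at other orders of smoothness. The rate has three regimes, and in two of them it is polynomially slower than the FLR rate. We also show that the FLR rates survive if one only wants an estimated space that passes close to each index.

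Identification through a gap in regularity is known in other settings. Chen and Hurvich (2006) estimate fractional cointegrating subspaces by eigenvectors of an averaged periodogram, and our eigenvector step is analogous. Datta and Stein (2025) study when smoothness makes a slope between Gaussian fields consistently estimable under spatial confounding. Huang (2026) gives a minimax rate for such a slope in terms of resolution, with known spectra. For the Gaussian sequence model, Matsuda (2022) shows that blockwise singular value shrinkage adapts to every linear combination of several mean sequences. Our Theorem 1 is a counterpart at the level of rates, with unknown basis, unknown noise covariance and non-Gaussian data. We know of no earlier rates for the smooth part of a dimension reduction space.

Section 2 constructs the estimators and Section 3 gives the upper and lower bounds. Section 4 returns to the example above, and Section 5 concludes. Proofs are in the Appendix.

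## 2. Methodology

### 2.1 FSIR in a RKHS and orders of smoothness

Let $\Gamma=E[X\otimes X]$, and let $K$ denote both the known reproducing kernel and its integral operator. Both operators are assumed injective. Errors are measured in the prediction norm $\|b\|_\Gamma^2=E\langle b,X\rangle^2$. As in Hsing and Ren (2009), we allow indices in the completion $\mathcal I$ of $L_2[0,1]$ under this norm, with $\langle\beta,X\rangle$ defined as a mean square limit. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ or operator norm. The positive constants $c,C$ may change from line to line and do not depend on $n$.

Put $Z=K^{1/2}X$, whose covariance operator is
$$T=K^{1/2}\Gamma K^{1/2}=\sum_js_j\psi_j\otimes\psi_j .$$
We assume $s_j\asymp j^{-2r}$. The functions $e_j=s_j^{-1/2}K^{1/2}\psi_j$ form an orthonormal basis of $\mathcal I$, and $\beta=\sum_j\theta_je_j$ has $\|\beta\|_{\mathcal H_K}^2=\sum_j\theta_j^2/s_j$. The minimizer of $\|\beta-b\|_\Gamma^2+\lambda\|b\|_{\mathcal H_K}^2$ over $b$, and the penalty it incurs, are
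$$\beta_\lambda=\sum_j\frac{s_j}{s_j+\lambda}\theta_je_j,\qquad J_\lambda(\beta)=\lambda\|\beta_\lambda\|_{\mathcal H_K}^2=\sum_j\frac{\lambda s_j}{(s_j+\lambda)^2}\theta_j^2 .$$

For $0<p\le r$, define the interpolation norm
$$\|\beta\|_p^2=\sup_{\lambda>0}\lambda^{-p/r}\{\|\beta-\beta_\lambda\|_\Gamma^2+J_\lambda(\beta)\}=\sup_{\lambda>0}\lambda^{-p/r}\sum_j\frac{\lambda\theta_j^2}{s_j+\lambda}.\tag{2.1}$$
We say that $\beta$ has order $p$ if this is finite. The case $p=r$ gives exactly the RKHS norm. Taking $\lambda=s_1$ for the lower bound and using $\lambda/(s+\lambda)\le(\lambda/s)^{p/r}$ for the upper bound,
$$c\|\beta\|_\Gamma^2\le\|\beta\|_p^2\le C\sum_jj^{2p}\theta_j^2.\tag{2.2}$$

The *smooth part* of $\mathcal S$ at order $p$ is
$$\mathcal S_0=\{\beta\in\mathcal S:\|\beta\|_p<\infty\}.$$
This target is specified by the ratio $p/r$, and the ratio one gives $\mathcal S\cap\mathcal H_K$. We write $M_0=\dim\mathcal S_0$ and $M_1=M-M_0$.

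As in Wang and Lian (2020), the response has been sliced, so that $Y\in\{1,\ldots,H\}$. A vector $a\in\mathbb R^H$ assigns it the score $a_Y$. Define $m:\mathbb R^H\to L_2$ and $B:\mathbb R^H\to\mathcal I$ by
$$ma=E[a_YZ],\qquad \langle Ba,b\rangle_\Gamma=E[a_Y\langle b,X\rangle]\quad(b\in\mathcal I).$$
Thus $Ba$ is the slope of the best linear predictor of $a_Y$; see Chen and Li (1998) for this view of inverse regression. If $Ba=\sum_j\theta_je_j$, then $ma=\sum_js_j^{1/2}\theta_j\psi_j$. Hence $m$ and $B$ have the same null space, and
$$s_1^{-1/2}\|ma\|\le\|Ba\|_\Gamma\le|a|.\tag{2.3}$$

**Proposition 1** (Li, 1991; Ferré and Yao, 2003). *Suppose that for each $b\in\mathcal I$ the conditional mean of $\langle b,X\rangle$ given $(\langle\beta_i,X\rangle)_{i\le M}$ is linear in these variables. Then the range of $B$ is contained in $\mathcal S$.*

Indeed, that conditional mean vanishes when $b$ is orthogonal to $\mathcal S$, and then $E[a_Y\langle b,X\rangle]=0$.

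Finally, set $F_\lambda=(T+\lambda I)^{-1}m$ and $B_\lambda=K^{1/2}F_\lambda$. Then $B_\lambda a=(Ba)_\lambda$ and $\lambda\|F_\lambda a\|^2=J_\lambda(Ba)$. The directions of Wang and Lian (2020) lie in the range of the sample version of $B_\lambda$ for a single $\lambda$.

### 2.2 A penalty for each direction

Take $n$ i.i.d. observations, with $n$ even, and divide them into two halves. Let $(T',m')$ and $(T'',m'')$ be the sample averages corresponding to $(T,m)$. Put $F'_\lambda=(T'+\lambda I)^{-1}m'$, define $F''_\lambda$ likewise, and set
$$\hat m=\frac{m'+m''}{2},\qquad\hat B_\lambda=K^{1/2}\frac{F'_\lambda+F''_\lambda}{2},\qquad\hat N_\lambda=\operatorname{tr}\{T'(T'+\lambda I)^{-1}\}.$$
Both of our estimators use the symmetric $H\times H$ matrix
$$Q_\lambda=\frac\lambda2\{(F'_\lambda)^*F''_\lambda+(F''_\lambda)^*F'_\lambda\}.$$
The quadratic form $a^\top Q_\lambda a$ estimates $J_\lambda(Ba)$. Using two independent fits removes the squared noise from this estimate, a device familiar from quadratic functionals (Bickel and Ritov, 1988) and instrumental variables (Angrist and Krueger, 1995).

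Let $\Lambda=\{1,1/2,1/4,\ldots\}$ and $\hat\Lambda=\{\lambda\in\Lambda:\hat N_\lambda\le\sqrt n/\log n\}$. Let $P_\lambda$ project onto the eigenvectors of $Q_\lambda$ with eigenvalues exceeding $\hat N_\lambda/n$. Define
$$\tilde B=\hat B_1+\sum_{\lambda\in\hat\Lambda,\ \lambda<1}(\hat B_\lambda-\hat B_{2\lambda})P_\lambda.\tag{2.4}$$
At each step, the penalty is halved only for scores that are rough enough to justify the extra variance. With $\hat{\mathcal A}$ the span of the $M$ leading right singular vectors of $\hat m$, we estimate $\mathcal S$ by $\hat{\mathcal S}=\tilde B\hat{\mathcal A}$. Its dimension is at most $M$.

### 2.3 Estimating the smooth part

Let $g_\lambda$ be the $M_1$th largest eigenvalue of $Q_\lambda$. Choose $\hat\lambda$ as the smallest $\lambda\in\hat\Lambda$ satisfying
$$n\lambda^{p/r}\ge1\qquad\text{and}\qquad n^2\lambda^{p/r}g_\lambda\ge\hat N_\lambda.\tag{2.5}$$
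Let $\Pi$ project onto the $M_1$ leading eigenvectors of $Q_{\hat\lambda}$. These are the roughest scores, and we discard them. With $\hat{\mathcal A}_0$ the span of the $M_0$ leading right singular vectors of $\hat m(I-\Pi)$, the estimator is
$$\hat{\mathcal S}_0=\tilde B\hat{\mathcal A}_0.$$

The estimators are defined arbitrarily if $\hat\Lambda$ is empty or infinite, and so is $\hat{\mathcal S}_0$ if (2.5) has no solution. The proofs show that these events have vanishing probability.

## 3. Convergence rates for the space and its smooth part

Fix $H>M$ and a constant $L\ge1$. We use the following assumptions.

(A1) For some $r>1$, $L^{-1}j^{-2r}\le s_j\le Lj^{-2r}$ for all $j$. Also, $E\langle b,X\rangle^8\le L\|b\|_\Gamma^8$ for all $b\in L_2[0,1]$.

(A2) The condition of Proposition 1 holds, and the $M$th largest singular value of $m$ is at least $1/L$.

(A3) $1\le M_0<M$, and $\|\beta\|_p\le L\|\beta\|_\Gamma$ for all $\beta\in\mathcal S_0$.

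(A4) For every $\beta\in\mathcal S$ that is $\Gamma$-orthogonal to $\mathcal S_0$,
$$J_\lambda(\beta)\ge L^{-1}\lambda^{q/r}\|\beta\|_\Gamma^2\qquad(0<\lambda\le1/L).$$

Under polynomial decay, $r>1$ is automatic for a continuous kernel, since $\sum_js_j^{1/2}\le(\operatorname{tr}K\operatorname{tr}\Gamma)^{1/2}$. Assumption (A2) combines the usual linearity and coverage conditions, and makes the range of $B$ equal to $\mathcal S$. Assumption (A3) is a radius condition that does not depend on the scale of the indices.

Assumption (A4) says that the remaining directions are no smoother than order $q$ at any fine scale. It resembles the self-similarity condition of Giné and Nickl (2010). For example, $|\theta_j|\asymp j^{-q-1/2}$ gives $J_\lambda(\beta)\asymp\lambda^{q/r}$. Rougher directions are also allowed. Some such condition is necessary: for a rough $\zeta$, the pairs $(e_1,e_2+\tau\zeta)$ and $(e_1+\tau\zeta,e_2)$ merge as $\tau\to0$, while their smooth parts remain orthogonal.

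All $O_p$ statements below are uniform over the distributions that satisfy the stated assumptions with fixed constants. Write $\operatorname{dist}(\beta,\mathcal U)=\inf_{u\in\mathcal U}\|\beta-u\|_\Gamma$.

**Theorem 1.** *Under (A1) and (A2), for every $p\in(1/2,r]$,*
$$\sup_{\beta\in\mathcal S,\ \|\beta\|_p\le1}\operatorname{dist}^2(\beta,\hat{\mathcal S})=O_p\big(n^{-2p/(2p+1)}\big).$$

The estimator does not depend on $p$, so each index is approximated at its own rate. In particular, those in $\mathcal H_K$ are approximated at the FLR rate of Cai and Yuan (2012), however rough the others are.

Theorem 1 does not say which directions of $\hat{\mathcal S}$ approximate the smooth indices. For that problem we use the loss $d(\mathcal U,\mathcal V)$, the operator norm of the difference of the orthogonal projections in $\mathcal I$. For spaces of equal finite dimension, it is the largest distance from a unit vector of one space to the other (Stewart and Sun, 1990, Theorem I.5.5). Let
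$$\rho_n=n^{-\kappa},\qquad\kappa=\min\Big\{\frac{2p}{2p+1},\ \frac{p-q}{p},\ \frac{4(p-q)}{2p+2q+1}\Big\}.$$

**Theorem 2.** *Let $1<p\le r$ and $0<q<p$. Under (A1)–(A4),*
$$d^2(\hat{\mathcal S}_0,\mathcal S_0)=O_p(\rho_n).$$

The three regimes are as follows.

| Order of the rough directions | Exponent $\kappa$ |
|---|---|
| $0<q\le p/(2p+1)$ | $2p/(2p+1)$ |
| $p/(2p+1)\le q\le p-1/2$ | $(p-q)/p$ |
| $p-1/2\le q<p$ | $4(p-q)/(2p+2q+1)$ |

Informally, near the $k$th basis function a smooth index has size at most $k^{-p}$, and a rough one has size $k^{-q}$. A rough admixture of relative size $k^{-(p-q)}$ can therefore hide at all frequencies up to $k$. Two constraints limit the usable $k$. The signal $k^{-p}$ must exceed $n^{-1/2}$, the noise in a linear functional. The product $k^{-p-q}$ must exceed $\sqrt k/n$, the noise in an inner product of two estimated vectors. The highest usable frequency is thus
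$$k_*=\min\{n^{1/(2p)},\ n^{2/(2p+2q+1)}\},\tag{3.1}$$
and $\rho_n=\max\{n^{-2p/(2p+1)},k_*^{-2(p-q)}\}$. The two inequalities in (2.5) are sample versions of these constraints.

The dimensions need not be known either.

**Proposition 2.** *Let $\hat M$ count the singular values of $\hat m$ above $n^{-1/4}$. Let $\hat M_1$ count the eigenvalues of $Q_\lambda$ above $n^{-1/2}\log n$, where $\lambda$ is the largest element of $\Lambda$ with $\lambda^{p/r}\le n^{-1/2}$. Under the conditions of Theorem 2, $\Pr(\hat M=M,\hat M_1=M_1)\to1$ uniformly.*

Consequently, $\mathcal S\cap\mathcal H_K$ can be estimated at the rate of Theorem 2 from the sliced data and $K$ alone. The next result shows that the rate cannot be improved, even with much more information.

**Theorem 3.** *Fix $K$ and $\Gamma$ with $s_j\asymp j^{-2r}$. Let $1<p\le r$, $0<q<p$ and $1\le M_0<M<H$. For all sufficiently large $L$, there is $c>0$ such that*
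$$\liminf_{n\to\infty}\ \inf_{\hat{\mathcal U}}\ \sup\ \Pr\{d^2(\hat{\mathcal U},\mathcal S_0)\ge c\rho_n\}\ge0.4,$$
*where the infimum is over all estimators and the supremum is over distributions satisfying (A1)–(A4). The bound persists if $X$ is Gaussian with the known covariance $\Gamma$, the link is fixed and known, and $\|\beta\|_q\le L\|\beta\|_\Gamma$ on all of $\mathcal S$. If $\sum_jj^{-2q-1}\|e_j\|^2<\infty$, the indices may also be required to lie in $L_2[0,1]$.*

On this smaller class, Theorem 1 gives $d^2(\hat{\mathcal S},\mathcal S)=O_p(n^{-2q/(2q+1)})$ when $q>1/2$. If also $p<q(2q+1)$, then $(p-q)/p<2q/(2q+1)$. The smooth part is then polynomially harder to estimate than the whole space.

## 4. An example

Consider the first simulation design of Wang and Lian (2020) in its aligned case. On the functions with mean zero, $K$ and $\Gamma$ have eigenfunctions $\sqrt2\cos(j\pi t)$, with eigenvalues $(j\pi)^{-4}$ and $j^{-2}$. Hence $r=3$. One index involves only the first three eigenfunctions. The other has coefficients $4(-1)^jj^{-2}$ up to $j=50$.

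For an asymptotic statement, continue the latter series indefinitely. It then has $|\theta_j|\asymp j^{-3}$, so it has order $q=5/2$ and lies outside $\mathcal H_K$. For the class of models with these orders, the squared errors are as follows.

| Task | Rate |
|---|---|
| Approximating the smooth index by some element of $\hat{\mathcal S}$ | $O_p(n^{-6/7})$ |
| Estimating the plane $\mathcal S$ | $O_p(n^{-5/6})$ |
| Estimating the line $\mathcal S\cap\mathcal H_K$ | $n^{-1/6}$, minimax |

Here $\|e_j\|^2=j^2$, so the lower bound holds with square integrable indices.

## 5. Conclusion

When indices differ in smoothness, the connection between FSIR and FLR holds direction by direction for approximation. For locating the smooth part, it holds exactly when $q\le p/(2p+1)$. Otherwise the gap $p-q$ determines the rate. The obstruction comes from having several indices, since it is present even with a known link and a Gaussian predictor.

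We have kept $H$ and $M$ fixed and assumed eighth moments. We have also used only effective dimensions below $\sqrt n$, which is the source of the restrictions $p>1/2$ in Theorem 1 and $p>1$ in Theorem 2. Neither restriction affects $\mathcal S\cap\mathcal H_K$. Lower orders of smoothness and finite sample performance remain to be studied.

## Appendix: Proofs

Write $k=k_\lambda=\lambda^{-1/(2r)}$, so that $\lambda^{p/r}=k^{-2p}$. By (A1), $N_\lambda:=\sum_js_j/(s_j+\lambda)\asymp k$ for $\lambda\le1$. Let
$$\Lambda_n=\{\lambda\in\Lambda:k_\lambda^2\le n/\log n\}.$$
This set has $O(\log n)$ elements, and the corresponding $k_\lambda$ form a geometric sequence. Put $R_\lambda=\lambda^{1/2}F_\lambda$, so that $\|R_\lambda a\|^2=J_\lambda(Ba)$. Throughout, $n$ is sufficiently large.

### A.1 Two lemmas

**Lemma 1.** *Under (A1), there are an event $\Omega_n$ with $\Pr(\Omega_n^c)\le C/\log n$ and random variables $\Xi_\lambda\ge1$ with $E\Xi_\lambda^2\le C$ such that the following hold on $\Omega_n$. For all $\lambda\in\Lambda_n$ and $a,b\in\mathbb R^H$,*
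$$ck\le\hat N_\lambda\le Ck,\qquad\|(\hat B_\lambda-B_\lambda)a\|_\Gamma\le\Xi_\lambda\sqrt{k/n}\,|a|,\tag{A.1}$$
$$|a^\top(Q_\lambda-R_\lambda^*R_\lambda)b|\le\frac{\Xi_\lambda}{\sqrt n}\big(\|R_\lambda a\||b|+|a|\|R_\lambda b\|\big)+\frac{\Xi_\lambda\sqrt k}{n}|a||b|.\tag{A.2}$$

*Proof.* Fix $\lambda\in\Lambda_n$ and a unit vector $a$, and consider the first half of the sample, of size $n_0=n/2$. Let $T_\lambda=T+\lambda I$ and define
$$W=T_\lambda^{-1/2}Z,\qquad\varepsilon=a_Y-\langle B_\lambda a,X\rangle,$$
$$D=W\otimes W-E[W\otimes W],\qquad\eta=\varepsilon W-E[\varepsilon W].$$
A bar denotes the average over this half.

The covariance of $W$ has norm at most one and trace $N_\lambda$. By (A1) and (2.3), $E\varepsilon^8\le C$. Minkowski's inequality applied to $\|W\|^2=\sum_j\langle W,\psi_j\rangle^2$ gives $E\|W\|^8\le Ck^4$. The Cauchy–Schwarz inequality and (A1) now give, for every unit $u\in L_2$,
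$$E\langle\eta,u\rangle^2\le C,\qquad E\|\eta\|^4\le Ck^2,\qquad E\|Du\|^2\le Ck,\qquad E\|D\|_{HS}^4\le Ck^4,\tag{A.3}$$
where $HS$ denotes the Hilbert–Schmidt norm.

We first bound $\bar D\bar\eta=n_0^{-2}\sum_{i,j}D_i\eta_j$. Two off-diagonal terms are orthogonal in mean square unless they involve the same two observations. Since the covariance of $\eta$ has bounded norm,
$$E\|D_1\eta_2\|^2\le CE\|D\|_{HS}^2\le Ck^2 .$$
For the diagonal terms, (A.3) gives
$$\|E[D\eta]\|=\sup_{\|u\|=1}E\langle Du,\eta\rangle\le Ck,\qquad E\|D\eta\|^2\le Ck^3 .$$
Combining these bounds and using $k^2\le n$,
$$E\|\bar D\bar\eta\|^2\le C(k^2/n^2+k^3/n^3)\le C/n.\tag{A.4}$$

Let $\Omega'_\lambda$ be the event that $\|\bar D\|\le1/2$ and $n_0^{-1}\sum_i\|W_i\|^2\in[N_\lambda/2,2N_\lambda]$. By Chebyshev's inequality, its complement has probability at most $Ck^2/n$. We have
$$T'+\lambda I=T_\lambda^{1/2}(I+\bar D)T_\lambda^{1/2}.$$
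Therefore $\hat N_\lambda=n_0^{-1}\sum_i\langle W_i,(I+\bar D)^{-1}W_i\rangle\asymp k$ on $\Omega'_\lambda$.

Since $E[\varepsilon Z]=\lambda F_\lambda a$, the same factorization yields
$$v:=T_\lambda^{1/2}(F'_\lambda-F_\lambda)a=(I+\bar D)^{-1}\bar\eta=\bar\eta-(I+\bar D)^{-1}\bar D\bar\eta .$$
By (A.3) and (A.4), for every fixed $u$,
$$E[\|v\|^21_{\Omega'_\lambda}]\le Ck/n,\qquad E[\langle v,u\rangle^21_{\Omega'_\lambda}]\le C\|u\|^2/n.\tag{A.5}$$
Also $\|K^{1/2}(F'_\lambda-F_\lambda)a\|_\Gamma\le\|v\|$. Put $\Delta'=\lambda^{1/2}(F'_\lambda-F_\lambda)$. Because $\|\lambda^{1/2}T_\lambda^{-1/2}\|\le1$, the bounds (A.5) hold for $\Delta'a$ in place of $v$.

Define $\Omega''_\lambda$ and $\Delta''$ from the second half. Conditioning on the first half and using both parts of (A.5), for unit $a,b$,
$$E[\langle\Delta'a,\Delta''b\rangle^21_{\Omega'_\lambda\cap\Omega''_\lambda}]\le Ck/n^2.\tag{A.6}$$

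Let $\Omega_n=\bigcap_{\lambda\in\Lambda_n}(\Omega'_\lambda\cap\Omega''_\lambda)$. Summing a geometric series gives $\Pr(\Omega_n^c)\le C/\log n$. Let $\Delta=(\Delta'+\Delta'')/2$, and let $U$ project onto the range of $R_\lambda$, a deterministic space of dimension at most $H$. Set $\Xi_\lambda=1$ off $\Omega_n$, and on $\Omega_n$ set
$$\Xi_\lambda=1+\sqrt{n/k}\,\|\hat B_\lambda-B_\lambda\|+\sqrt n\,\|U\Delta\|+\frac n{\sqrt k}\|(\Delta')^*\Delta''\|,$$
where the first operator norm is taken into $\mathcal I$. Summing (A.5) and (A.6) over orthonormal bases of these finite-dimensional spaces gives $E\Xi_\lambda^2\le C$. Finally, (A.2) follows from
$$Q_\lambda-R_\lambda^*R_\lambda=R_\lambda^*\Delta+\Delta^*R_\lambda+\tfrac12\{(\Delta')^*\Delta''+(\Delta'')^*\Delta'\}.\qquad\square$$

Since $\hat N_\lambda$ is monotone in $\lambda$, (A.1) implies that on $\Omega_n$
$$\hat\Lambda=\{1,1/2,\ldots,\underline\lambda\}\subset\Lambda_n,\qquad k_{\underline\lambda}\asymp\sqrt n/\log n.\tag{A.7}$$

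**Lemma 2.** *Let $R$ be a linear map from $\mathbb R^H$ to a Hilbert space. Suppose that a symmetric matrix $Q$ satisfies, for some $x,y\ge0$ and all $a,b$,*
$$|a^\top(Q-R^*R)b|\le x(\|Ra\||b|+|a|\|Rb\|)+y|a||b|.$$
*Let $t>0$, $w=x+y/\sqrt t$ and $|a|\le1$. Then, with $C$ depending only on $H$:*

*(i) $\frac12R^*R-(2x^2+y)I\preceq Q\preceq\frac32R^*R+(2x^2+y)I$.*

*(ii) If $P$ projects onto a span of eigenvectors of $Q$ with eigenvalues at least $t$, then $\sqrt t\,|Pa|\le C(\|Ra\|+w)$.*

*(iii) If $P$ projects onto all eigenvectors with eigenvalues exceeding $t$, then*
$$\sqrt t\,|Pa|+\|R(I-P)a\|\le C\{\min(\sqrt t,\|Ra\|)+w\}.$$

*Proof.* Part (i) follows from $2x\|Rb\||b|\le\|Rb\|^2/2+2x^2|b|^2$. It implies
$$\|Rb\|^2\le2b^\top Qb+4w^2+2w\sqrt t\qquad(|b|\le1).\tag{A.8}$$
Taking $b=(I-P)a$ shows that the left side of (iii) is at most $C(\sqrt t+w)$. If $w\ge\sqrt t$, this proves (iii), and (ii) is trivial.

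Suppose $w<\sqrt t$, and let $v$ be a unit eigenvector with eigenvalue $\mu\ge t$. By (A.8), $\|Rv\|^2\le8\mu$. Hence
$$\mu|v^\top a|=|v^\top Qa|\le\|Rv\|\|Ra\|+x\|Rv\|+x\|Ra\|+y\le C\sqrt\mu\,(\|Ra\|+w).$$
It follows that $(\sqrt t+\|Rv\|)|v^\top a|\le C(\|Ra\|+w)$. Summing over at most $H$ orthonormal eigenvectors gives
$$\sqrt t\,|Pa|+\|RPa\|\le C(\|Ra\|+w),$$
which proves (ii) and completes (iii). $\square$

### A.2 Proof of Theorem 1

On $\Omega_n$, (2.4) and (A.7) give
$$\tilde B-B_{\underline\lambda}=(\hat B_1-B_1)+\sum_{\lambda\in\hat\Lambda,\,\lambda<1}\Big[\{(\hat B_\lambda-B_\lambda)-(\hat B_{2\lambda}-B_{2\lambda})\}P_\lambda-(B_\lambda-B_{2\lambda})(I-P_\lambda)\Big].$$
We have $\|(B_\lambda-B_{2\lambda})b\|_\Gamma\le\|R_\lambda b\|$, because
$$\frac{s\lambda}{(s+\lambda)(s+2\lambda)}\le\frac{\sqrt{s\lambda}}{s+\lambda}.$$
Apply Lemma 2(iii) with $t=\hat N_\lambda/n\asymp k_\lambda/n$, for which (A.2) gives $w\le C\Xi_\lambda/\sqrt n$. Together with (A.1), and setting $\Xi_2=1$, this yields for all $|a|\le1$
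$$\|(\tilde B-B_{\underline\lambda})a\|_\Gamma\le C\sum_{\lambda\in\Lambda_n}(\Xi_\lambda^2+\Xi_{2\lambda}^2)\Big\{\min\big(\sqrt{k_\lambda/n},\|R_\lambda a\|\big)+n^{-1/2}\Big\}.\tag{A.9}$$
Bounding each minimum by its first argument shows that $\|\tilde B\|\le1+o_p(1)$.

If $\|Ba\|_p\le1$, then (2.1) gives $\|R_\lambda a\|\le k_\lambda^{-p}$ and $\|(B_{\underline\lambda}-B)a\|_\Gamma\le k_{\underline\lambda}^{-p}$. After substituting the first bound, the right side of (A.9) is free of $a$ and has expectation at most
$$C\{n^{-p/(2p+1)}+n^{-1/2}\log n\}.$$
By (A.7) and $p>1/2$, we also have $k_{\underline\lambda}^{-p}=o(n^{-p/(2p+1)})$. Thus
$$\sup\{\|\tilde Ba-Ba\|_\Gamma:|a|\le1,\ \|Ba\|_p\le1\}=O_p(n^{-p/(2p+1)}).\tag{A.10}$$

Since $E\|Z\|^2\le C$, we have $\|\hat m-m\|=O_p(n^{-1/2})$. By (A2), with probability tending to one, $\|ma\|\ge|a|/(2L)$ on $\hat{\mathcal A}$. Then $B$ maps $\hat{\mathcal A}$ onto $\mathcal S$, and (2.2) and (2.3) give $|a|\le C\|Ba\|_p$ on $\hat{\mathcal A}$. The theorem follows from (A.10). $\square$

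### A.3 Proofs of Theorem 2 and Proposition 2

Let $\mathcal A_0=\{a:Ba\in\mathcal S_0\}$, which has dimension $H-M_1$, and let $\Pi_0$ project onto it. By (A3) and (2.3),
$$\|R_\lambda a\|\le Lk_\lambda^{-p}|a|\qquad(a\in\mathcal A_0).\tag{A.11}$$
The vectors $a\in(\ker m)^\perp$ with $Ba$ orthogonal to $\mathcal S_0$ form a space of dimension $M_1$. On it, (A2), (A4) and (2.3) give $\|R_\lambda a\|^2\ge ck_\lambda^{-2q}|a|^2$ for $\lambda\le1/L$. By Lemma 2(i) and the Courant–Fischer theorem, on $\Omega_n$,
$$g_\lambda\ge ck_\lambda^{-2q}-3\Xi_\lambda^2\sqrt{k_\lambda}/n\qquad(\lambda\in\Lambda_n,\ \lambda\le1/L).\tag{A.12}$$

*Step 1: the selected frequency is high enough.* Choose a deterministic $\lambda_0\in\Lambda$ with $k_0:=k_{\lambda_0}\in[c_0k_*/2,c_0k_*]$, where $c_0<1$ is a small constant. Since $p>1$, (A.7) gives $\lambda_0\in\hat\Lambda$. The first condition in (2.5) holds at $\lambda_0$ by (3.1).

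Also by (3.1), $\sqrt{k_0}/n\le k_0^{-p-q}=o(k_0^{-2q})$. Hence, with probability tending to one,
$$n^2k_0^{-2p}g_{\lambda_0}\ge cn^2k_0^{-2p-2q}\ge c\,c_0^{-(2p+2q+1)}k_0,$$
where $c$ does not depend on $c_0$. For small $c_0$, this exceeds $\hat N_{\lambda_0}$. Thus $\hat\lambda$ exists and $\hat k:=k_{\hat\lambda}\ge k_0$.

*Step 2: the rough scores are located.* Write $\hat\Xi=\Xi_{\hat\lambda}$ and $\hat g=g_{\hat\lambda}$. For every fixed $\epsilon>0$,
$$\hat\Xi\,(k_0/\hat k)^\epsilon\le\sum_{\lambda\in\Lambda_n,\,\lambda\le\lambda_0}\Xi_\lambda(k_0/k_\lambda)^\epsilon=O_p(1).\tag{A.13}$$
The selection rule (2.5) and (A.1) give
$$n^{-1/2}\le\hat k^{-p},\qquad\hat g\ge c\hat k^{2p+1}/n^2.\tag{A.14}$$
Consequently,
$$\frac{\hat\Xi^2\sqrt{\hat k}}{n\hat g}\le C\hat\Xi^2n\hat k^{-2p-1/2}=O_p(nk_0^{-2p-1/2})=o_p(1),$$
where the last step uses (3.1) and $q<p$. So (A.12) gives $\hat g\ge c\hat k^{-2q}$ with probability tending to one.

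Apply Lemma 2(ii) with $t=\hat g$. By (A.2) and (A.14), $w\le C\hat\Xi\hat k^{-p}$. With (A.11) and (A.13), we obtain
$$\delta_n:=\|\Pi\Pi_0\|\le C\hat\Xi\,\hat k^{-(p-q)}=O_p(k_*^{-(p-q)}).$$
The projections $I-\Pi$ and $\Pi_0$ have equal rank, so $\|I-\Pi-\Pi_0\|=\delta_n$.

*Step 3: from scores to indices.* Since $\mathcal A_0\supset\ker m$, the operator $m\Pi_0$ has exactly $M_0$ nonzero singular values, all at least $1/L$. Moreover, $\|\hat m(I-\Pi)-m\Pi_0\|=o_p(1)$. Thus, with probability tending to one, $\hat{\mathcal A}_0\subset\ker\Pi$ and $\|m\Pi_0v\|\ge1/(2L)$ for all unit $v\in\hat{\mathcal A}_0$.

For such a $v$, put $a=\Pi_0v$. Then $|v-a|\le\delta_n$, $Ba\in\mathcal S_0$, $\|Ba\|_\Gamma\ge c$ and $\|Ba\|_p\le L$. By (A.10), uniformly in $v$,
$$\|\tilde Bv-Ba\|_\Gamma\le\|\tilde B\|\delta_n+\|\tilde Ba-Ba\|_\Gamma=O_p(\rho_n^{1/2}).$$
Hence $\hat{\mathcal S}_0$ has dimension $M_0$ with probability tending to one, and its unit vectors are uniformly within $O_p(\rho_n^{1/2})$ of $\mathcal S_0$. This proves Theorem 2.

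For Proposition 2, the claim about $\hat M$ follows from (A2) and $\|\hat m-m\|=O_p(n^{-1/2})$. At the specified $\lambda$, we have $k\asymp n^{1/(4p)}$ and $\sqrt k/n=o(n^{-1/2})$. By (A.12), the $M_1$ leading eigenvalues of $Q_\lambda$ are at least $cn^{-q/(2p)}$ with probability tending to one. By (A.11) and Lemma 2(i), the others are bounded above by $O_p(n^{-1/2})$. Since $q<p$, the threshold separates the two groups. $\square$

### A.4 Proof of Theorem 3

*Step 1: a family of models.* Let $X$ be Gaussian with covariance $\Gamma$. The variables $\langle e_j,X\rangle$ are then independent standard normal, and (A1) and the linearity condition hold. Let
$$V=(\langle\beta_i,X\rangle)_{i\le M}+\epsilon,\qquad Y=\chi(V),$$
where $\epsilon\sim N(0,I_M)$ is independent of $X$. Here $\chi(v)$ is the first $i$ with $v_i>0$, and equals $M+1$ if there is none.

We use indices of the form
$$\beta_1=e_1+h,\qquad\beta_i=e_i\ \ (2\le i\le M_0),\qquad\beta_i=e_i+\zeta_i\ \ (M_0<i\le M),$$
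where $h$ and the $\zeta_i$ involve only $e_j$ with $j>M$. Let $\Sigma$ be the Gram matrix of the indices in $\mathcal I$. Gaussian conditioning gives
$$Ba=\sum_{i\le M}(C_\Sigma a)_i\beta_i,\qquad C_\Sigma a=(\Sigma+I)^{-1}E[a_{\chi(V)}V].$$
At $\Sigma=I$, the first $M$ columns of $C_\Sigma$ form a triangular matrix with positive diagonal. The matrix is continuous in $\Sigma$, and $\|ma\|\ge s_M^{1/2}|C_\Sigma a|$. Thus there is $\tau_0\in(0,1)$ such that (A2) holds for large $L$ whenever $\|h\|_\Gamma,\|\zeta_i\|_\Gamma\le\tau_0$.

Let $z_j=(z_{ij})_{M_0<i\le M}$, for $j>M$, be independent $N(0,I_{M_1})$ vectors, and set
$$\zeta_i=\sum_{j>M}\tau_jz_{ij}e_j,\qquad\tau_j=\tau j^{-q-1/2}.$$
By the strong law of large numbers, there are constants $l_0\ge M$ and $C_0$ such that the event $\mathcal G$ defined by
$$\sum_{l<j\le2l}z_jz_j^\top\succeq\frac l2I\quad(l\ge l_0),\qquad\sum_{M<j\le l}|z_j|^2\le C_0l\quad(l>M)$$
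has probability at least $0.99$.

On $\mathcal G$, summing over dyadic blocks in (2.1) and (2.2), and using $0<q<p\le r$, gives
$$\|\zeta_i\|_\Gamma+\|\zeta_i\|_q\le C\tau,\qquad\Big\|\sum_{M<j\le k}\tau_jz_{ij}e_j\Big\|_p\le C\tau k^{p-q}.\tag{A.15}$$
Fix $\tau$ so that $\|\zeta_i\|_\Gamma\le\tau_0$ on $\mathcal G$. Under the summability condition in the theorem, the $\zeta_i$ lie in $L_2$ almost surely, and we then include this in $\mathcal G$.

*Step 2: checking (A3) and (A4) on $\mathcal G$.* Let $\mathcal V=\operatorname{span}(\beta_i:i>M_0)$. With $l=\lceil\lambda^{-1/(2r)}\rceil$, the weights defining $J_\lambda$ are bounded below on $l<j\le2l$. Therefore
$$J_\lambda(v)\ge c\lambda^{q/r}\|v\|_\Gamma^2\qquad(v\in\mathcal V,\ \lambda\le l_0^{-2r}).\tag{A.16}$$

In each construction below, $\mathcal S=\mathcal U_f+\mathcal V$, where
$$\mathcal U_f=\operatorname{span}(e_1+f,e_2,\ldots,e_{M_0})$$
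for some $f$ orthogonal to $e_1,\ldots,e_{M_0}$ with $\|f\|_\Gamma\le1$ and $\|f\|_p\le C$. Then $\|u\|_p\le C\|u\|_\Gamma$ on $\mathcal U_f$. By (A.16), no nonzero element of $\mathcal V$ has order $p$. Hence $\mathcal S_0=\mathcal U_f$, and (A3) holds.

Any $\beta\in\mathcal S$ orthogonal to $\mathcal U_f$ can be written as $v-u$, where $v\in\mathcal V$ and $u$ is the projection of $v$ on $\mathcal U_f$. Since $J_\lambda^{1/2}$ is a norm,
$$J_\lambda^{1/2}(\beta)\ge(c\lambda^{q/(2r)}-C\lambda^{p/(2r)})\|v\|_\Gamma .$$
As $q<p$ and $\|v\|_\Gamma\ge\|\beta\|_\Gamma$, (A4) holds for large $L$. Both constructions also have $\|h\|_q\le C$. Together with (A.15) and $\Sigma\succeq I$, this gives $\|\beta\|_q\le L\|\beta\|_\Gamma$ on $\mathcal S$.

We will use the separation bound
$$d(\mathcal U_f,\mathcal U_{f'})\ge\|f-f'\|_\Gamma/2.\tag{A.17}$$
It follows from $\|e_1+f\|_\Gamma^2\le2$ and
$$\operatorname{dist}^2(e_1+f,\mathcal U_{f'})=\min_t\{(1-t)^2+\|f-tf'\|_\Gamma^2\}\ge\|f-f'\|_\Gamma^2/2 .$$

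*Step 3: the rate $k_*^{-2(p-q)}$.* Let $k=\lceil C_1k_*\rceil$ for a large constant $C_1$, and let $\delta=k^{-(p-q)}$. Split $\zeta_M=\zeta^-+\zeta^+$ into the terms with $j\le k$ and $j>k$. We compare $h=0$ with $h=\delta\zeta^+$, averaging over the $z_j$ under both hypotheses.

Under the first hypothesis, $f=0$. Under the second,
$$\beta_1-\delta\beta_M=e_1+f,\qquad f=-\delta(e_M+\zeta^-).$$
On $\mathcal G$, (A.15) gives $\|f\|_p\le C$ and $\delta\le\|f\|_\Gamma\le2\delta$. Both models then belong to the class, and by (A.17) their smooth parts are at distance at least $\delta/2$.

The Kullback–Leibler divergence between the two mixtures can only increase if we reveal the vectors $V$ for all observations, together with every $z_{ij}$ except $(z_{Mj})_{j>k}$. Condition on the predictors and the revealed $z_{ij}$, whose joint law is the same under both hypotheses. Only coordinates $1$ and $M$ of $V$ matter. After subtracting known terms, they form the pair of $n$-vectors
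$$(\boldsymbol\epsilon_1+t\mathbf w,\ \boldsymbol\epsilon_M+\mathbf w),\qquad t\in\{0,\delta\}.$$
Here $\mathbf w\sim N(0,G)$ is independent of the noise, with
$$G=\sum_{j>k}\tau_j^2\boldsymbol\xi_j\boldsymbol\xi_j^\top,\qquad\boldsymbol\xi_j=(\langle e_j,X_i\rangle)_{i\le n}.$$

Diagonalize $G$. An eigenvalue $\gamma$ gives a centered normal pair with covariance
$$\begin{pmatrix}1+t^2\gamma&t\gamma\\ t\gamma&1+\gamma\end{pmatrix}.$$
The divergence of the law at $t=\delta$ from that at $t=0$ is
$$\frac12\Big\{\delta^2\gamma-\log\Big(1+\frac{\delta^2\gamma}{1+\gamma}\Big)\Big\}\le\delta^2\min(\gamma,\gamma^2),$$
where we used $\log(1+x)\ge x/(1+x)$ and $\delta\le1$. Since $k\le n$,
$$E\operatorname{tr}G\le Cnk^{-2q},\qquad E\operatorname{tr}G^2=n(n+1)\sum_{j>k}\tau_j^4+n\Big(\sum_{j>k}\tau_j^2\Big)^2\le Cn^2k^{-4q-1}.$$
The total divergence is therefore at most
$$C\min\{nk^{-2p},\ n^2k^{-2p-2q-1}\},$$
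which is below $1/50$ for large $C_1$. By Pinsker's inequality, the total variation distance is at most $0.1$.

Given an estimator $\hat{\mathcal U}$, reject the first hypothesis when $d(\hat{\mathcal U},\mathcal U_0)\ge\delta/4$. The two error probabilities sum to at least $0.9$. On $\mathcal G$, either error implies $d(\hat{\mathcal U},\mathcal S_0)\ge\delta/4$. Since $\Pr(\mathcal G^c)\le0.01$,
$$\sup\Pr\{d(\hat{\mathcal U},\mathcal S_0)\ge\delta/4\}\ge0.44,\qquad\delta^2\asymp k_*^{-2(p-q)}.$$

*Step 4: the rate $n^{-2p/(2p+1)}$.* Fix a realization of $(z_j)$ in $\mathcal G$, and now let $k=\lceil n^{1/(2p+1)}\rceil$. The Varshamov–Gilbert bound provides at least $2^{k/8}$ vectors $\omega\in\{0,1\}^k$ with pairwise Hamming distances at least $k/8$ (Tsybakov, 2009, Lemma 2.9). For each of them, take
$$h=f=c_1k^{-p-1/2}\sum_{j=1}^k\omega_je_{k+j}.$$
These models belong to the class by (2.2) and Step 2. By (A.17), their smooth parts are separated by at least $c_1k^{-p}/6$. Revealing $V$ bounds their pairwise divergences by $nc_1^2k^{-2p}/2\le c_1^2k/2$. For small $c_1$, Fano's inequality gives
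$$\sup\Pr\{d(\hat{\mathcal U},\mathcal S_0)\ge c_1k^{-p}/12\}\ge1/2 .$$
Since $\rho_n$ is the larger of the rates in Steps 3 and 4, the theorem follows. $\square$
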